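# A SHORT PROOF OF THE BONNANS–GIANATTI–SILVA CONVERGENCE THEOREM FOR THE SAKAWA–SHINDO ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bonnans, Gianatti and Silva for the Sakawa–Shindo algorithm in stochastic control. Besides standard regularity and growth conditions, we assume that the volatility is affine in the state and the control, and that either the costs are Lipschitz in the state or the drift is affine. The step parameters are small and bounded away from zero. If the cost functional is convex, the iterates form a minimizing sequence, bounded or not, and their weak limit points are optimal. If it is strongly convex, they converge linearly. All of this follows from one expansion of the cost, centred at the new control but computed with the old adjoint state.

## 1. INTRODUCTION

Sakawa and Shindo [12] proposed to solve optimal control problems by repeatedly minimizing a penalized Hamiltonian. Their method was studied by Bonnans [2] and carried over to diffusions by Mazliak [9]. Bonnans, Gianatti and Silva [3, Theorem 4.6] proved, for a large class of convex stochastic problems, that the weak limit points of the iterates are optimal. The purpose of this note is to prove that theorem by a shorter route.

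Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $(\mathcal F_t)_{t\in[0,T]}$. Write $\mathbb H^2$ for the space of adapted processes in $L^2([0,T]\times\Omega)$, whatever their dimension. Given a nonempty closed convex set $U_{ad}\subset\mathbb R^r$, let $\mathcal U$ be the set of $u\in\mathbb H^2$ with values in $U_{ad}$ almost everywhere. The state $y_u$ of a control $u\in\mathcal U$ solves

$$
dy_u=f(y_u,u)\,dt+\sigma(y_u,u)\,dW,\qquad y_u(0)=y_0\in\mathbb R^n, \tag{1.1}
$$

and the problem is

$$
\text{minimize}\quad J(u):=\mathbb E\Big[\int_0^T\ell(y_u,u)\,dt+g(y_u(T))\Big]\quad\text{over }u\in\mathcal U. \tag{1.2}
$$

The maps $f,\sigma,\ell$ may also depend on $(t,\omega)$, and $g$ on $\omega$; these arguments are suppressed. We use the letter $a$ for control values and a dot for the Euclidean product of vectors or matrices. The *Hamiltonian* is

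$$
H(y,a,p,q):=\ell(y,a)+p\cdot f(y,a)+q\cdot\sigma(y,a),
$$

and the *adjoint state* $(p_u,q_u)$ solves the backward equation

$$
dp_u=-\nabla_yH(y_u,u,p_u,q_u)\,dt+q_u\,dW,\qquad p_u(T)=\nabla g(y_u(T)). \tag{1.3}
$$

We abbreviate $H^u(y,a):=H(y,a,p_u,q_u)$.

**Algorithm.**

1. Choose $u^0\in\mathcal U$ and positive numbers $(\varepsilon_k)_{k\ge1}$. Start with $k=1$.
2. Solve (1.1) and (1.3) for the control $u^{k-1}$.
3. Find $u^k\in\mathcal U$ such that, for almost every $(t,\omega)$,
$$
u^k=\operatorname*{argmin}_{a\in U_{ad}}\Big\{H^{u^{k-1}}(y_{u^k},a)+\frac1{2\varepsilon_k}|a-u^{k-1}|^2\Big\}. \tag{1.4}
$$
4. Increase $k$ by one and return to step 2.

Thus (1.4) combines the new state with the old adjoint state.

The proof in [3] has four stages. A descent estimate comes first. The iteration is then compared with a projected gradient step, using a formula for $\nabla J$ taken from [4]. Next, a priori estimates for (1.3) bound the gradients and give an asymptotic optimality condition. Convexity enters last. The recent treatment of deterministic delay equations in [6] also passes through a projected gradient step, and needs a stability estimate for the adjoint state.

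The successive approximation schemes of [7, 14] and the mirror descent schemes of [5, 8] are related to (1.4), but they freeze the state at the previous iterate. Their results on global optimality assume convexity of the data or of the Hamiltonian, rather than of $J$ alone.

Our observation is that the old adjoint state can be used to compare $J(u^k)$ with the cost of *any* control $v$ (Lemma 4.1). The linear term in this comparison is exactly the one that (1.4) controls. The result is a single inequality, (4.3). Taking $v=u^{k-1}$ in it gives descent, and taking $v$ on a segment issuing from $u^k$ gives optimality. The two middle stages of [3] therefore disappear, together with the external gradient formula and the bounds on the gradients. Existence of the iterates follows from a contraction, so the regularity of the pointwise minimizer and the associated feedback equation are not needed either.

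The shorter argument also gives somewhat more. In [3, Theorem 4.6] the minimizing property is derived from the existence of a weak limit point, which we do not need. Moreover, our linear rate holds for every strongly convex $J$ within the standing assumptions, while [3, Theorem 5.4] treats affine dynamics and a cost that is quadratic in the control.

Several ingredients are known. Lemma 3.1 reproves Lemmas 3.1 and 4.1 of [3] by the same means, and the use of a bounded adjoint state goes back to [9]. The identity behind Lemma 4.1 is a three-control version of the classical increment formula [3, (4.7)]. Inequality (4.3) says that the algorithm is a proximal point method with an error proportional to the step, in the spirit of Rockafellar [11]; compare the implicit Euler interpretation in [14] and the three-point inequalities in [5, 8]. Pairing a descent estimate with a slope estimate at the new iterate is standard in optimization [1], and appears in quantum control in [13].

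Section 2 lists the assumptions, and Section 3 constructs the iterates. The convergence theorem is Theorem 4.4 in Section 4. Section 5 gives the rate in the strongly convex case.

## 2. MAIN ASSUMPTIONS

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb H^2$. The set $\mathcal U$ is closed and convex in this space. The space $\mathbb S^2$ consists of the continuous adapted processes $x$ with $\mathbb E\sup_t|x(t)|^2<\infty$. The symbols $D$ and $\nabla$ refer to the variables $(y,a)$, and derivatives carry their operator norms.

The following conditions hold throughout. The data are jointly measurable, with $\Omega$ carrying $\mathcal F_T$. They are of class $C^2$ in $(y,a)$ for almost every $(t,\omega)$, and $f,\sigma,\ell$ are adapted for fixed $(y,a)$. There are $L>0$ and a nonnegative $\rho\in\mathbb H^2$ such that, for almost every $(t,\omega)$, the conditions below hold on $\mathbb R^n\times U_{ad}$.

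**(H1)** *Dynamics.* For $\varphi=f,\sigma$,
$$
|\varphi|\le L(|y|+|a|+\rho),\qquad |D\varphi|\le L,\qquad |D^2\varphi|\le L .
$$

**(H2)** *Costs.*
$$
|\ell|\le L(|y|+|a|+\rho)^2,\qquad |D\ell|\le L(|y|+|a|+\rho),\qquad |D^2\ell|\le L,
$$
$$
|g|\le L(1+|y|)^2,\qquad |Dg|\le L(1+|y|),\qquad |D^2g|\le L .
$$

**(H3)** *Structure.* The map $\sigma$ is affine in $(y,a)$, and the problem is of one of two types:

- (a) $|\nabla_y\ell|\le L$ and $|\nabla g|\le L$;
- (b) $f$ is affine in $(y,a)$.

**Remark 2.1.** (i) After enlarging $L$, these conditions follow from (H1)–(H3) of [3]. There, case (a) also requires $\sigma$ to be independent of the control and $\ell$ to be Lipschitz in the control.

(ii) Apart from Itô's formula and isometry, we use three standard facts of stochastic calculus.

- An SDE with adapted coefficients that are uniformly Lipschitz in the state, and belong to $\mathbb H^2$ at the zero state, has a unique solution in $\mathbb S^2$ [10, Proposition 2.1].
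- A linear backward SDE with bounded adapted coefficients, source in $\mathbb H^2$ and terminal value in $L^2(\mathcal F_T)$ has a unique solution in $\mathbb S^2\times\mathbb H^2$ [15, Chapter 7, Theorem 2.2].
- If $x\in\mathbb S^2$ and $h\in\mathbb H^2$, then $\int xh\,dW$ is a martingale. This follows from the Burkholder–Davis–Gundy inequality, since $\mathbb E(\int_0^T|xh|^2dt)^{1/2}<\infty$.

The first two give a meaning to (1.1)–(1.3). The third covers the stochastic integrals produced by Itô's formula below.

## 3. WELL-POSEDNESS

For $u\in\mathcal U$, let $X_u:=(y_u,u)$. We begin with the only two a priori bounds that are needed.

**Lemma 3.1.** *There are constants $\kappa\ge1$ and $\Lambda\ge L$ such that, for all $u,v,w\in\mathcal U$:*

(i) $\|X_v-X_w\|^2+\mathbb E|y_v(T)-y_w(T)|^2\le\kappa^2\|v-w\|^2$;

(ii) *for almost every $(t,\omega)$, the gradient $\nabla H^u$ is $\Lambda$-Lipschitz on $\mathbb R^n\times U_{ad}$.*

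*Proof.* (i) Put $z=y_v-y_w$ and $c=2(T+1)L^2$. Since $f$ and $\sigma$ are $L$-Lipschitz, the Cauchy–Schwarz inequality and Itô's isometry give
$$
\mathbb E|z(t)|^2\le c\int_0^t\mathbb E|z(s)|^2ds+c\|v-w\|^2 .
$$
By Gronwall's lemma, $\mathbb E|z(t)|^2\le ce^{cT}\|v-w\|^2$ for all $t$, which implies (i).

(ii) As $\sigma$ is affine, $D^2H^u=D^2\ell+p_u\cdot D^2f$. This settles case (b). In case (a) it suffices to bound $p_u$ uniformly. Write $(p,q)=(p_u,q_u)$. Then
$$
2p\cdot\nabla_yH^u(X_u)\le 2L|p|\,(1+|p|+|q|)\le\beta(1+|p|^2)+|q|^2,\qquad\beta:=3L+L^2 .
$$
By Itô's formula, the drift of $|p|^2$ is $|q|^2-2p\cdot\nabla_yH^u(X_u)$. Hence $e^{\beta t}(1+|p(t)|^2)$ has nonnegative drift and is a submartingale. Its terminal value is at most $e^{\beta T}(1+L^2)$, so the same bound holds almost surely at each time. $\square$

From now on we set
$$
M:=\Lambda\kappa^2,\qquad \varepsilon_0:=\frac1{4M},\qquad G_u(w):=\nabla_aH^u(X_w)\quad(u,w\in\mathcal U).
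$$
By (H1) and (H2), $G_u(w)\in\mathbb H^2$. By Lemma 3.1, the map $G_u:\mathcal U\to\mathbb H^2$ is Lipschitz with constant $\Lambda\kappa\le M$.

**Theorem 3.2.** *If $\varepsilon_k\le\varepsilon_0$ for all $k$, the algorithm determines a unique sequence in $\mathcal U$. For every $k\ge1$ and $v\in\mathcal U$,*
$$
\big(\varepsilon_kG_{u^{k-1}}(u^k)+u^k-u^{k-1},\;v-u^k\big)\ge0. \tag{3.1}
$$

*Proof.* Let $u=u^{k-1}$ and $\varepsilon=\varepsilon_k$. Since $\varepsilon\Lambda<1$, the function minimized in (1.4) is strongly convex on $U_{ad}$. Thus $w\in\mathcal U$ solves (1.4) if and only if, almost everywhere,
$$
(\varepsilon G_u(w)+w-u)\cdot(a-w)\ge0\qquad\text{for all }a\in U_{ad}. \tag{3.2}
$$
Equivalently, $w=P(u-\varepsilon G_u(w))$, where $P$ is the Euclidean projection onto $U_{ad}$, applied pointwise (compare [3, (4.26)]).

As $P$ is nonexpansive, the map $w\mapsto P(u-\varepsilon G_u(w))$ sends the complete metric space $\mathcal U$ into itself, with Lipschitz constant $\varepsilon M\le1/4$. It therefore has exactly one fixed point. Taking $a=v(t,\omega)$ in (3.2) and integrating gives (3.1). $\square$

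## 4. CONVERGENCE

Everything in this section comes from the next lemma. It expands $J$ at a control $w$ by means of the adjoint state of another control $u$.

**Lemma 4.1.** *For all $u,v,w\in\mathcal U$,*
$$
\big|J(v)-J(w)-(G_u(w),v-w)\big|\le M\|v-w\|\big(\|v-w\|+\|w-u\|\big). \tag{4.1}
$$
*In particular, $J$ is continuous on $\mathcal U$.*

*Proof.* Let $z=y_v-y_w$, so that $z(0)=0$. Itô's formula for $p_u\cdot z$ gives
$$
\mathbb E\big[\nabla g(y_u(T))\cdot z(T)\big]
=\mathbb E\int_0^T\Big[p_u\cdot\big(f(X_v)-f(X_w)\big)+q_u\cdot\big(\sigma(X_v)-\sigma(X_w)\big)-\nabla_yH^u(X_u)\cdot z\Big]dt .
$$
Since $\ell=H^u-p_u\cdot f-q_u\cdot\sigma$, it follows that
$$
J(v)-J(w)-(G_u(w),v-w)=\mathbb E\Big[\int_0^TA\,dt+B\Big], \tag{4.2}
$$
where
$$
\begin{aligned}
A&=H^u(X_v)-H^u(X_w)-\nabla_yH^u(X_u)\cdot z-\nabla_aH^u(X_w)\cdot(v-w),\\
B&=g(y_v(T))-g(y_w(T))-\nabla g(y_u(T))\cdot z(T).
\end{aligned}
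$$
Replacing the arguments $X_u$ and $y_u(T)$ by $X_w$ and $y_w(T)$ would turn $A$ and $B$ into first-order Taylor remainders. Both $\nabla H^u$ and $\nabla g$ are $\Lambda$-Lipschitz, so
$$
\begin{aligned}
|A|&\le\Lambda|X_v-X_w|^2+\Lambda|X_v-X_w|\,|X_w-X_u|,\\
|B|&\le\Lambda|z(T)|^2+\Lambda|z(T)|\,|y_w(T)-y_u(T)| .
\end{aligned}
$$
Insert these bounds in (4.2), then apply the Cauchy–Schwarz inequality in $\mathbb H^2\times L^2(\Omega)$ and Lemma 3.1(i). This gives (4.1). $\square$

We write $d_k:=\|u^k-u^{k-1}\|$.

**Theorem 4.2.** *Let $\varepsilon_k\le\varepsilon_0$ for all $k$. For every $k\ge1$ and $v\in\mathcal U$,*
$$
J(u^k)-J(v)\le\frac1{\varepsilon_k}\big(u^k-u^{k-1},v-u^k\big)+M\|v-u^k\|\big(\|v-u^k\|+d_k\big). \tag{4.3}
$$
*In particular,*
$$
J(u^k)-J(u^{k-1})\le-\Big(\frac1{\varepsilon_k}-2M\Big)d_k^2\le-\frac{d_k^2}{2\varepsilon_k}. \tag{4.4}
$$
*Hence $J(u^k)$ is nonincreasing, and $\sum_kd_k^2<\infty$ if its limit is finite.*

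*Proof.* Apply (4.1) with $u=u^{k-1}$ and $w=u^k$, and bound the linear term by (3.1). This gives (4.3). The choice $v=u^{k-1}$ gives (4.4). Summing (4.4) yields $\sum_{j\le k}d_j^2\le2\varepsilon_0\,(J(u^0)-J(u^k))$. $\square$

The stationarity result [3, Theorem 4.3] is not needed below, but it is also a quick consequence of (4.3). Taking $u=w$ in (4.1) shows that $G_w(w)$ is a gradient of $J$ at $w$ relative to $\mathcal U$. It is the process denoted by $\nabla J(w)$ in [3], and we keep that notation.

**Corollary 4.3.** *If $\varepsilon_k\le\varepsilon_0$ for all $k$, then*
$$
\big\|u^k-P\big(u^k-\varepsilon_k\nabla J(u^k)\big)\big\|\le3d_k .
$$
*If $J$ is bounded below on $\mathcal U$, then $J(u^k)$ converges and both sides tend to zero.*

*Proof.* Let $v=P(u^k-\varepsilon_k\nabla J(u^k))$ and $s=\|v-u^k\|$. The variational inequality of the projection gives $(\nabla J(u^k),v-u^k)\le-s^2/\varepsilon_k$. By (4.1) with $u=w=u^k$, and then by (4.3),
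$$
(\varepsilon_k^{-1}-M)s^2\le J(u^k)-J(v)\le(\varepsilon_k^{-1}+M)d_ks+Ms^2 .
$$
Since $M\varepsilon_k\le1/4$, we get $s\le3d_k$. The last assertion follows from Theorem 4.2. $\square$

We come to the main result, which contains [3, Theorem 4.6].

**Theorem 4.4.** *Assume (H1)–(H3), and let $J$ be convex on $\mathcal U$. Suppose that $\varepsilon_k\le\varepsilon_0$ for all $k$ and that $\liminf\varepsilon_k>0$. Then $J(u^k)\to\inf_{\mathcal U}J$. Every weak limit point $\bar u$ of $(u^k)$ solves (1.2), and thus $J(u^k)\to J(\bar u)$.*

*Proof.* Fix $v\in\mathcal U$ and apply (4.3) to the control $u^k+\theta(v-u^k)$, where $0<\theta\le1$. By convexity, the left side is at least $\theta\,(J(u^k)-J(v))$. Dividing by $\theta$ and letting $\theta\downarrow0$, we obtain
$$
J(u^k)-J(v)\le\Big(\frac1{\varepsilon_k}+M\Big)d_k\,\|v-u^k\|. \tag{4.5}
$$

Let $J_\infty\in[-\infty,\infty)$ be the limit of $J(u^k)$. To show that $J_\infty\le J(v)$, we may suppose that $J_\infty$ is finite, so that $\sum_kd_k^2<\infty$. The Cauchy–Schwarz inequality then gives
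$$
\|v-u^k\|\le\|v-u^0\|+\sum_{j\le k}d_j=O(\sqrt k).
$$
Also $\liminf\sqrt k\,d_k=0$, because the harmonic series diverges. Since $1/\varepsilon_k$ is bounded, the right side of (4.5) tends to zero along a subsequence. Hence $J_\infty\le J(v)$ for every $v$, that is, $J_\infty=\inf_{\mathcal U}J$.

For each $j$, the set $\{w\in\mathcal U:J(w)\le J(u^j)\}$ is closed and convex, hence weakly closed. It contains $u^k$ for all $k\ge j$, so it contains $\bar u$. Therefore $\bar u\in\mathcal U$ and $J(\bar u)\le J_\infty=\inf_{\mathcal U}J$. $\square$

**Remark 4.5.** For the statement in [3], the $O(\sqrt k)$ estimate can be omitted. A weakly convergent subsequence is bounded, so (4.5) and $d_k\to0$ give $J_\infty\le J(v)$ at once.

The threshold for $\varepsilon_k$ is left unspecified in [3], and nothing is lost by our choice of $\varepsilon_0$. Indeed, (3.1) is a necessary condition for (1.4) for any $\varepsilon_k>0$, so (4.3) and, for convex $J$, (4.5) hold whenever the iterates exist. The assertion on weak limit points thus holds under any threshold ensuring that $J(u^k)$ is nonincreasing and $d_k\to0$.

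## 5. RATE OF CONVERGENCE

Suppose now that $J$ is strongly convex on $\mathcal U$ with modulus $\mu>0$. This means that, for $v,w\in\mathcal U$ and $\theta\in[0,1]$,
$$
J(w+\theta(v-w))\le(1-\theta)J(w)+\theta J(v)-\frac\mu2\theta(1-\theta)\|v-w\|^2. \tag{5.1}
$$
A continuous strongly convex function on a nonempty closed convex subset of a Hilbert space has a unique minimizer; call it $u^*$. Taking $w=u^*$ in (5.1) and letting $\theta\downarrow0$ gives $J(v)-J(u^*)\ge\frac\mu2\|v-u^*\|^2$.

**Theorem 5.1 (Linear convergence).** *Assume (H1)–(H3) and (5.1), and let $0<\varepsilon_*\le\varepsilon_k\le\varepsilon_0$ for all $k$. Then, for every $k\ge1$,*
$$
\frac\mu2\|u^k-u^*\|^2\le J(u^k)-J(u^*)\le\frac{\|u^0-u^*\|^2}{2\varepsilon_*}\Big(1+\frac{\mu\varepsilon_*}4\Big)^{1-k}.
$$

*Proof.* The first inequality was noted above. Set $e_k=J(u^k)-J(u^*)$ and $s_k=\|u^k-u^*\|$. Repeat the derivation of (4.5) with $v=u^*$, keeping the last term of (5.1) and using $M\le1/\varepsilon_k$. Then maximize over $s_k$ and apply (4.4):
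$$
e_k\le\frac2{\varepsilon_k}d_ks_k-\frac\mu2s_k^2\le\frac{2d_k^2}{\mu\varepsilon_k^2}\le\frac4{\mu\varepsilon_k}(e_{k-1}-e_k).
$$
Hence $e_k\le(1+\mu\varepsilon_*/4)^{-1}e_{k-1}$.

It remains to bound $e_1$. We have $2(u^1-u^0,u^*-u^1)=s_0^2-s_1^2-d_1^2$ and $M\le1/(4\varepsilon_1)$, so (4.3) gives
$$
e_1\le\frac{s_0^2-s_1^2-d_1^2}{2\varepsilon_1}+Ms_1(s_1+d_1)\le\frac{s_0^2}{2\varepsilon_*}.\qquad\square
$$

This theorem contains the strong convergence result [3, Corollary 4.8]. It also gives the linear rate of [3, Theorem 5.4], whose hypotheses make $J$ strongly convex.
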